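# Modal cluster weight asymptotics with applications to dimension-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In modal clustering the groups are the basins of attraction of the density modes, and the most basic summary of a group is its weight, the probability that it carries. We study how well this weight can be estimated, after trimming the tails, for a Morse–Smale density on $\mathbb R^d$. We prove that it is a differentiable functional of the density, and deduce the asymptotic error of its kernel estimator and valid confidence intervals. We then determine when it can be estimated as fast as in dimension one. For densities with $\beta\ge\max\{3,1+d/2\}$ derivatives, the minimax exponent takes the univariate value $\gamma_1=(\beta-1)/(2\beta+1)$ if and only if, at every critical point on the cluster boundary, the sum of the positive Hessian eigenvalues is at least $\gamma_1$ times the absolute sum of the negative ones. Below this threshold we compute the exponent in the plane and, under a further condition, in every dimension.

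## 1 Introduction

Modal clustering assigns each point to the mode reached from it by gradient ascent on the density [8, 15]. The result is usually summarized by the number of groups and their weights. In a regular parametric mixture the weights are parameters, with standard errors and a root-$n$ rate. The weight of a modal cluster is harder to study, because it is the probability of a region defined by the behaviour of an unknown differential equation over infinite time.

On the line, the relevant asymptotics were found by Casa, Chacón and Menardi [7]. They reduce the distance in measure between the estimated and the true partition to the probability swept by each estimated boundary point. This probability has bias of order $h^2$ and variance of order $(nh^3)^{-1}$, which gives bandwidths of order $n^{-1/7}$ and errors of order $n^{-2/7}$. They treat the multivariate case by simulation. Their formula can be read in two ways: as the mass that changes label, or as the net mass that one cluster gains from another. In higher dimensions these are different quantities. We follow the second reading, and ask when the univariate asymptotics survive.

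The multivariate results known to us do not answer this question. Azizyan et al. [3] bound the clustering risk under a low noise condition. Chen, Genovese and Wasserman [10] bound the Hausdorff error of the boundary by the uniform error of the gradient, assuming that the flow moves away from the boundary. With $\beta$ derivatives this gives the rate $n^{-(\beta-1)/(2\beta+d)}$, up to a logarithm. Arias-Castro and Qiao [2], following [18], obtain a limit law and confidence bands for a single gradient line over a finite time interval.

Univariate rates are known for integrals over level sets and the regions they bound, by work of Qiao [21] and Chen and Gao [9]. A level set, however, responds locally to a change in the density. A cluster boundary does not: a change near a saddle point moves the whole boundary upstream of it.

Our main result shows that this effect decides the rate. The univariate exponent is attainable exactly when the Hessian eigenvalues at the boundary critical points satisfy one explicit inequality. We also extend the formula of [7] to cluster weights in every dimension, and give confidence intervals that need no eigenvalue condition. The boundary may have corners and junctions, and need not repel the flow.

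Section 2 introduces the setting. Section 3 states and discusses the results, Section 4 works out some normal mixtures, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background

Let $\Phi_t$ be the flow of $\dot x=\nabla f(x)$. The stable manifold $W^s(q)$ and unstable manifold $W^u(q)$ of a critical point $q$ consist of the points converging to $q$ as $t\to+\infty$ and $t\to-\infty$, respectively. The following is assumed throughout.

**Assumption.** The density $f_0$ on $\mathbb R^d$, $d\ge2$, has bounded derivatives of all orders. For a regular value $c_0>0$, the set $W=\{f_0\ge c_0\}$ is compact and connected and contains at least two modes. The critical points in $W$ are nondegenerate, and their stable and unstable manifolds meet transversally. The window $g\ge0$ is smooth, has compact support in the interior $W^\circ$, and is positive at these critical points.

Nondegeneracy and transversality form the generic Morse–Smale condition, also used in [10]. From now on, only critical points in $W$ are considered.

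Fix a mode $M$ of $f_0$ and a small ball around it. Let $\mathcal C(f)$ be the set of points whose trajectories under $f$ converge to a point of this ball. The ball serves only to name the cluster. Our target is
$$\theta(f)=\int_{\mathcal C(f)}g(x)f(x)\,dx .$$
If $g\le1$, and $g=1$ outside a set of small probability, this is the weight of the cluster with the far tails trimmed.

Write $\|\cdot\|_{C^j}$ for the supremum of the derivatives of order at most $j$. Given $R_0>\|f_0\|_{C^3}$, let
$$\mathcal N=\{f\in C^3:\ \|f\|_{C^3}\le R_0,\ \|f-f_0\|_{C^2}\le\varepsilon_0\},$$
with $\varepsilon_0$ small. For $f\in\mathcal N$ the set $W$ is forward invariant, the critical points correspond to those of $f_0$, the Morse–Smale condition holds, and $\mathcal C(f)$ is the basin of one mode.

Call a critical point a *pass* if its Hessian has exactly one positive eigenvalue, and a *junction* if it has more. The stable manifold of a pass is a hypersurface. Let $S=S(f)\subset W^\circ$ be the union of those having $\mathcal C(f)$ on exactly one side. Denote by $\nu$ its unit normal pointing into the cluster, and by $A$ its surface measure. Let $\mathcal Z$ be the set of critical points of $f_0$ in the closure of $S(f_0)$.

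For a critical point $q$, let $\Lambda^+(q)$ be the sum of the positive Hessian eigenvalues and $\Lambda^-(q)$ the absolute sum of the negative ones. For $f_0$, put
$$\rho_q=\Lambda^+(q)/\Lambda^-(q),\qquad \rho=\min_{q\in\mathcal Z}\rho_q ,$$
with $\rho_q=\infty$ at a local minimum.

Finally, given an i.i.d. sample $X_1,\dots,X_n$, let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h(x)=h^{-d}K(x/h)$. The kernel is smooth, spherically symmetric and supported in the unit ball. It has integral one and order $\ell\ge2$, meaning that its moments of degrees $1,\dots,\ell-1$ vanish. Its univariate marginal is $\bar K$.

## 3 Density estimation for cluster weights

### 3.1 Asymptotic error and confidence intervals

Transport the mass $w=gf$ along the flow, and let $w_t$ be its density at time $t$. Thus $w_t(\Phi_tx)=w(x)/\det D\Phi_t(x)$. The sensitivity of the weight to the density is governed by the occupation density
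$$G=\int_0^\infty w_t\,dt .$$

**Theorem 1.** *For $f\in\mathcal N$ the integral $\int_SG\,dA$ is finite and positive. Define*
$$L_f\xi=\int_{\mathcal C(f)}g\,\xi\,dx+\int_SG\,\partial_\nu\xi\,dA. \tag{3.1}$$
*For each $\delta\in(0,1)$ there is $C_\delta$ such that, whenever $f$ and $f+\xi$ belong to $\mathcal N$,*
$$|\theta(f+\xi)-\theta(f)-L_f\xi|\le C_\delta\|\xi\|_{C^1}^{1-\delta}\|\xi\|_{C^2}. \tag{3.2}$$

Consider the plug-in estimator $\hat\theta_h=\theta(\hat f_h)$, based on a sample from $f_0$. Define
$$\varphi_h(x)=L_{f_0}K_h(\cdot-x),\qquad \sigma_h^2=\operatorname{Var}\varphi_h(X_1),\qquad B_K=\sum_{|j|=\ell}\frac{L_{f_0}\partial^jf_0}{j!}\int x^jK(x)\,dx .$$
Let $\hat\varphi_h(x)=L_{\hat f_h}K_h(\cdot-x)$, and let $\hat\sigma_h^2$ be the sample variance of the values $\hat\varphi_h(X_i)$. As in [7], write $\psi(\mu,\sigma^2)=\mathbb E|\mu+\sigma Z|$, with $Z$ standard normal.

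**Theorem 2.** *Suppose that $h\to0$ and $nh^{2d+4}/\log n\to\infty$.*

*(a) We have $\liminf h^3\sigma_h^2>0$ and*
$$\mathbb E|\hat\theta_h-\theta(f_0)|=\psi\big(B_Kh^\ell,\sigma_h^2/n\big)+o\big(h^\ell+\sigma_h/\sqrt n\big). \tag{3.3}$$

*(b) If $\rho>1/2$, then*
$$h^3\sigma_h^2\to\int\bar K'(z)^2dz\int_SG^2f_0\,dA\in(0,\infty).$$

*(c) If $nh^{2\ell+3}\to0$, then $\sqrt n\{\hat\theta_h-\theta(f_0)\}/\hat\sigma_h$ converges in law to $N(0,1)$, whatever the value of $\rho$.*

Thus, if $\rho>1/2$ and $\ell>d$, a bandwidth of order $n^{-1/(2\ell+3)}$ gives an error of order $n^{-\ell/(2\ell+3)}$. Neither exponent involves $d$.

### 3.2 Optimal rates

Fix an integer $\beta\ge\max\{3,1+d/2\}$. Let $\mathcal F_\varepsilon$ be the class of densities with $\|f-f_0\|_{C^\beta}\le1$ and $\|f-f_0\|_{C^2}\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$ does not depend on $n$. Define
$$\mathcal R_n(\varepsilon)=\inf_{\hat\theta}\sup_{f\in\mathcal F_\varepsilon}\mathbb E_f|\hat\theta-\theta(f)|,\qquad \gamma_1=\frac{\beta-1}{2\beta+1}.$$
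For a pass $s\in\mathcal Z$ with Hessian eigenvalues $\lambda,-\mu_1,\dots,-\mu_{d-1}$, where $0<\mu_1\le\dots\le\mu_{d-1}$, set
$$\gamma(s)=\min_{t\ge0}\ \frac{\beta-1+\lambda t}{2\beta+1+\sum_{i=1}^{d-1}\min(1,\mu_it)}. \tag{3.4}$$
The minimum is attained at $0$ or at some $1/\mu_i$. Let $\gamma^*$ be the least value of $\gamma(s)$ over these passes. Then $(\beta-1)/(2\beta+d)<\gamma^*\le\gamma_1$.

**Theorem 3.**

*(a) If $\rho>\gamma_1$, then $\mathcal R_n(\varepsilon)\asymp n^{-\gamma_1}$ for every small $\varepsilon$.*

*(b) If $\rho<\gamma_1$, there is $\delta>0$ such that $\mathcal R_n(\varepsilon)\ge n^{-\gamma_1+\delta}$ for every $\varepsilon$ and all large $n$.*

*(c) Suppose that $\rho_q\ge\gamma^*$ at every junction $q\in\mathcal Z$. Then for every $\delta>0$, every small $\varepsilon$ and all large $n$,*
$$n^{-\gamma^*-\delta}\le\mathcal R_n(\varepsilon)\le n^{-\gamma^*+\delta}.$$

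The hypothesis of (c) always holds in the plane, where junctions are minima. It also holds when $\rho=\gamma_1$, and then $\gamma^*=\gamma_1$. Hence, in every dimension, the local minimax exponent is the univariate one if and only if $\rho\ge\gamma_1$.

### 3.3 Some remarks

**Remark 1.** For $d=1$ and $g=1$, a boundary point $m$ has $G(m)=f(m)/f''(m)$. With $\ell=2$, its term in (3.1) has asymptotic mean absolute value
$$\frac{f(m)}{f''(m)}\,\psi\Big(\tfrac12h^2f'''(m)\!\int\! z^2K,\ \frac{f(m)}{nh^3}\!\int\! K'^2\Big),$$
which is the summand in Theorem 1 of [7]. The volume term of (3.1) is absent there, because mass is measured with the true density.

**Remark 2.** Theorem 2(b) requires $\rho>1/2$, whereas Theorem 3(a) requires only $\rho>\gamma_1$. The proof gains this by varying the bandwidth along the boundary. At $y\in S$ it uses a bandwidth of order
$$n^{-1/(2\beta+1)}\{1+G(y)\}^{1/(\beta+2)},$$
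with $S$ and $G$ computed from a pilot estimate.

**Remark 3.** In the plane, with $\rho>1/2$, the bandwidth order of [7] can be used with a nonnegative kernel. Take $h\asymp n^{-1/7}$ and $h_0=n^{-1/8}\log n$. Then (3.3) holds with $\ell=2$ for
$$\theta(\hat f_{h_0})+L_{\hat f_{h_0}}(\hat f_h-\hat f_{h_0}),$$
truncated to $[0,\sup g]$ and set to zero if $\hat f_{h_0}\notin\mathcal N$. This is verified at the end of Section A.4.

## 4 Examples

Let $f_0$ be the equal mixture of $N(ae_1,I)$ and $N(-ae_1,I)$, with $a>1$. Its only critical point other than the two modes is the origin, where the Hessian is $f_0(0)\operatorname{diag}(a^2-1,-1,\dots,-1)$. Therefore
$$\rho=\frac{a^2-1}{d-1},\qquad \gamma^*=\min\Big\{\frac{\beta-1}{2\beta+1},\ \frac{\beta-2+a^2}{2\beta+d}\Big\}.$$
For $\beta=3$ and $d\le4$, the minimax rate is $n^{-2/7}$ if $a^2>1+2(d-1)/7$. It is polynomially slower if the inequality is reversed.

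The individual eigenvalues also matter. Take $d=\beta=3$ and $a^2=3$, and replace $I$ by $\operatorname{diag}(1,1,1/10)$. The three candidates in (3.4) are $2/7$, $22/81$ and $4/9$, so $\gamma^*=22/81$. The perturbations that determine this rate are concentrated along a short curve through the saddle point.

## 5 Conclusions

The weight of a modal cluster has a first-order expansion and asymptotically valid confidence intervals for every smooth Morse–Smale density. Whether it can be estimated with the univariate exponent is decided by the Hessians at finitely many points.

Some questions remain open. We have not found the exponent when $d\ge3$ and some junction has $\rho_q<\gamma^*$, although Theorem 3(b) shows that it is not the univariate one. We do not claim that the smoothness requirement is minimal, and the optimal estimator uses the value of $\beta$. Removing the window would require assumptions on the tails.

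## Appendix A. Proofs

Constants $c,C$ are uniform over $f\in\mathcal N$, and $\varepsilon_0$ is decreased finitely many times. In Sections A.1–A.3, $\Lambda^\pm(q)$ and the largest Hessian eigenvalue $\lambda(q)$ refer to $f$. Strict eigenvalue inequalities for $f_0$ hold uniformly on $\mathcal N$.

### A.1 Coding the trajectories

We use the stable manifold theorem and the inclination lemma [4, 20]. The latter says that if a disc of dimension $\dim W^s(q)$ meets $W^u(q)$ transversally, then its backward images contain discs converging in $C^1$ to the local stable manifold of $q$.

A standard consequence is that, if a chain of trajectories leads from $y\in W^\circ$ to a critical point $s$, then $y\in\overline{W^s(s)}$. If $y\ne s$ is itself critical, a single trajectory joins it to $s$. Limits of trajectories are such chains, also when $f\to f_0$ in $C^2$. In particular, for $f_0$, every junction $q\in\mathcal Z$ satisfies $W^u(q)\cap S\neq\emptyset$.

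Surround each critical point $q$ of $f_0$ by an open ball $U_q$ of radius $r$. Let $U_*$ be the complement of the closed concentric balls of radius $r/2$. Write $F=\Phi_1$ and $x_t=\Phi_tx$. Taking $r$ and then $\varepsilon_0$ small, we have the following.

- The map $F$ sends no point from one ball to another. The ball of a mode is forward invariant, and its double lies in the basin of that mode.
- In the ball of a pass $s$, the local stable manifold is $\{\zeta_s=0\}$, where $\|\zeta_s\|_{C^2}\le C$ and $|\nabla\zeta_s|\ge1$ on $U_s$. Each of its sides lies in one basin, the same for all $f\in\mathcal N$. This holds because, by transversality, both branches of the curve $W^u(s)$ end at modes.
- The set $S(f)$ meets $U_q$ only if $q\in\mathcal Z$. This follows from the statement on chains.

For a word $\mathbf a=a_0\dots a_{T-1}$ whose letters are critical points or stars, define the open sets
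$$V_{\mathbf a}=\{x\in W^\circ:x_t\in U_{a_t}\text{ for }0\le t<T\},\qquad E_{\mathbf a}=\Phi_TV_{\mathbf a}.$$
Only words with $V_{\mathbf a}\ne\emptyset$ are considered. Extend $\Lambda^\pm$ and $\lambda$ additively to words, with value zero at a star. A word is *free* if it contains no mode.

A step from $U_*$ increases $f$ by at least $c$. So a word has at most $N$ stars, for a constant $N$, and these separate runs of a single letter. There are therefore at most $C(1+T)^N$ words of length $T$, and the free ones satisfy $\Lambda^+(\mathbf a)\ge cT-C$.

**Lemma 1.** *(i) On $V_{\mathbf a}$ we have $\det D\Phi_T\asymp e^{\Lambda^+(\mathbf a)-\Lambda^-(\mathbf a)}$ and $\|D\Phi_T\|\le Ce^{\lambda(\mathbf a)}$.*

*(ii) The vectors $(x_0,\dots,x_T)$, $x\in V_{\mathbf a}$, can be covered by $C_\delta$ sets of Euclidean diameter $\delta$, with $C_\delta$ independent of $\mathbf a$ and $T$.*

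*(iii) The sum of $e^{\lambda(\mathbf a)-\Lambda^+(\mathbf a)}$ over the free words of length $T$ is at most $C$.*

*Proof.* At a critical point $q$ with Hessian $H$ we have $DF(q)=e^H$ and $e^{2H}+e^{-2H}\succeq(2+2c)I$. Inside a run $t_1\le t\le t_2$ at $q$, the numbers $d_t=|x_t-q|^2$ therefore satisfy $d_{t-1}+d_{t+1}\ge(2+c)d_t$. The maximum principle gives
$$|x_t-q|\le C\big(e^{-c(t-t_1)}+e^{-c(t_2-t)}\big). \tag{A.1}$$
Hence $\sum_t\|DF(x_t)-e^H\|\le C$ over each run, which proves (i). All but boundedly many coordinates contribute less than $\delta/2$ to the diameter in (ii), and the remaining ones lie in $W$. This proves (ii).

If a long enough run at a pass is followed by a star, the trajectory is then close to a compact part of the unstable curve that excludes the pass. Within a bounded time it enters the inner ball of a mode. A free word thus has at most one run at a pass whose length exceeds a fixed constant. That length is determined by $T$ and the other lengths. In (iii), a run at a pass contributes a factor $1$, and a run of length $m$ at a junction contributes at most $e^{-cm}$. Summing over the lengths proves (iii). ∎

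Next, regard a trajectory as one point of
$$\mathcal M_T=\{(x_0,\dots,x_T):x_0\in W^\circ,\ \Gamma=0\},\qquad \Gamma=\big(x_{t+1}-F(x_t)\big)_{0\le t<T}.$$
This is a $d$-dimensional manifold. Put $Q=D\Gamma\,D\Gamma^\top$. The link between transversality and bounded solutions used in the next proof is classical; see [19].

**Lemma 2.** *On $\mathcal M_T$ we have $cI\preceq Q\preceq CI$. The part of $\mathcal M_T$ above $V_{\mathbf a}$ has $d$-dimensional volume at most $C$. The Lebesgue measure of $V_{\mathbf a}$ satisfies $|V_{\mathbf a}|\le Ce^{-\Lambda^+(\mathbf a)}$.*

*Proof.* The upper bound on $Q$ is clear. Let $A_t=DF(x_t)$. For $p=(p_0,\dots,p_{T-1})$, extended by $p_{-1}=p_T=0$, we have
$$p^\top Qp=\sum_{t=0}^T|r_t|^2,\qquad r_t=p_{t-1}-A_t^\top p_t .$$

We claim that $\max|p_t|\le C\max|r_t|$ if $\varepsilon_0$ is small. Otherwise take counterexamples with $f\to f_0$, $\max|p_t|=1$ and $\max|r_t|\to0$. Shift a maximizing index to $0$ and pass to a limit. This gives a trajectory of $f_0$ in $W$ and a bounded solution of $p_{t-1}=A_t^\top p_t$ with $|p_0|=1$. No $p_t$ vanishes, so neither endpoint stays at a finite distance. The trajectory is thus defined on all of $\mathbb Z$, and runs from a critical point $q_-$ to a critical point $q_+$, possibly equal.

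For any solution of $v_{t+1}=A_tv_t$, the product $p_{t-1}\cdot v_t$ is constant. It vanishes if $v_0$ is tangent to $W^s(q_+)$ or to $W^u(q_-)$. These tangent spaces span $\mathbb R^d$, so $p_{-1}=0$, a contradiction.

Apply the claim to $e^{-\delta|t-j|}p_t$. For a small fixed $\delta$ the extra terms can be absorbed, giving $|p_j|\le C\max_te^{-\delta|t-j|}|r_t|$. Squaring and summing over $j$ proves $Q\succeq cI$.

If $\mathbf x,\mathbf y\in\mathcal M_T$ are within $\delta$ of $\mathbf z\in\mathcal M_T$, then $|D\Gamma(\mathbf z)(\mathbf x-\mathbf y)|\le C\delta|\mathbf x-\mathbf y|$. For small $\delta$, projection of this part of $\mathcal M_T$ onto $\ker D\Gamma(\mathbf z)$ therefore has a 2-Lipschitz inverse. Lemma 1(ii) now gives the volume bound.

The minor of $D\Gamma$ in the variables $x_1,\dots,x_T$ equals one. By Sylvester's determinant identity, the volume element of $\mathcal M_T$ is $(\det Q)^{1/2}dx_0$. The matrix $Q$ is block tridiagonal, with $Q_{tt}=I+A_tA_t^\top$ and $Q_{t,t+1}=-A_{t+1}^\top$.

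Form a matrix $Q_0$ with one diagonal block for each run, obtained by replacing $A_t$ by $e^H$, and an identity block for each star. By (A.1), the trace norm of $Q-Q_0$ is bounded. Diagonalizing $H$ splits a run of length $m$ into $m\times m$ tridiagonal matrices with diagonal $1+a^2$ and off-diagonal $-a$, where $a\ne1$ is an eigenvalue of $e^H$. Such a matrix has eigenvalues at least $(1-a)^2$ and determinant
$$1+a^2+\dots+a^{2m}\asymp\max(1,a)^{2m}.$$
Since $Q,Q_0\succeq cI$, we get $|\log\det Q-\log\det Q_0|\le C$. Hence $\det Q\asymp e^{2\Lambda^+(\mathbf a)}$, and the last assertion follows from the volume bound. ∎

### A.2 Proof of Theorem 1

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $U_M$ and supported in its double. Put $u_t=\chi\circ\Phi_t$ and $u=1_{\mathcal C(f)}$. For integer $T$, a point of $W^\circ$ where $u_T\ne u$ or $\nabla u_T\ne0$ has only free words of length $T$. By Lemma 2,
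$$\int_W|u_T-u|\le Ce^{-cT}. \tag{A.2}$$

*Step 1: the boundary.* For any word $\mathbf a$ and integer $k\ge0$, a change of variables and Lemmas 1 and 2 give
$$\int_{E_{\mathbf a}}|\nabla u_k|\le Ce^{\Lambda^+(\mathbf a)-\Lambda^-(\mathbf a)}\sum_{\mathbf b}e^{\lambda(\mathbf b)}|V_{\mathbf{ab}}|\le Ce^{-\Lambda^-(\mathbf a)}, \tag{A.3}$$
where $\mathbf b$ runs over the free words of length $k$.

Taking $\mathbf a$ empty shows that $u$ has bounded variation in $W^\circ$. Its distributional gradient $Du$ therefore gives no mass to sets of zero $(d-1)$-dimensional Hausdorff measure [1], such as the stable manifolds of junctions. Near any other point, $u$ is constant or jumps across $S$. Thus $Du=\nu\,dA$ on $S$, and $Du$ vanishes elsewhere. As $u$ is not almost everywhere constant on the connected set $W^\circ$, the set $S$ is nonempty. Lower semicontinuity of the variation on open sets gives
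$$A(S\cap E_{\mathbf a})\le Ce^{-\Lambda^-(\mathbf a)}. \tag{A.4}$$

Let $\mathcal Pb=(b/\det DF)\circ F^{-1}$ and $\bar w=\int_0^1w_t\,dt$. By Lemma 1(i),
$$G=\sum_{k\ge0}\mathcal P^k\bar w\le C\sum_{\mathbf a}e^{\Lambda^-(\mathbf a)-\Lambda^+(\mathbf a)}1_{E_{\mathbf a}}. \tag{A.5}$$
Only free words contribute on $S$, so $\int_SG\,dA\le C\sum_{\mathbf a\text{ free}}e^{-\Lambda^+(\mathbf a)}\le C$. The integral is positive because $\bar w>0$ near each pass.

*Step 2: the second derivative at finite time.* For $\tau\in[0,1]$ let $f_\tau=f+\tau\xi\in\mathcal N$. A superscript $\tau$ refers to $f_\tau$, and a dot denotes $\partial_\tau$. For $T\ge1$ put
$$\Theta_T(\tau)=\int gf_\tau\,\chi\circ\Phi_T^\tau\,dx=\int_{\mathcal M_T^\tau}\omega,\qquad \omega=(gf_\tau)(x_0)\,\chi(x_T)\,dx_0^1\wedge\dots\wedge dx_0^d .$$
The field $Y=-D\Gamma^\top Q^{-1}\dot\Gamma$ is $C^1$ near $\mathcal M_T^\tau$ and is its normal velocity. It is the direction used in least squares shadowing [23]. The variational equations give
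$$|\dot F|\le C\|\xi\|_{C^1},\quad \|D\dot F\|\le C\|\xi\|_{C^2},\quad |\ddot F|\le C\|\xi\|_{C^1}\|\xi\|_{C^2},\quad \|D^2F\|\le C.$$
With Lemma 2, it follows that on $\mathcal M_T^\tau$
$$|Y|\le C\sqrt T\|\xi\|_{C^1},\quad \|DY\|\le C\sqrt T\|\xi\|_{C^2},\quad |\dot Y|\le C\sqrt T\|\xi\|_{C^1}\|\xi\|_{C^2}.$$

The form $\omega$ has compact support on $\mathcal M_T^\tau$. Writing $\iota_Y$ for contraction with $Y$, two applications of Stokes' theorem give
$$\Theta_T'=\int_{\mathcal M_T^\tau}(\dot\omega+\iota_Yd\omega),\qquad \Theta_T''=\int_{\mathcal M_T^\tau}\big(\iota_{\dot Y}d\omega+2\iota_Yd\dot\omega+\iota_Yd\,\iota_Yd\omega\big).$$
The first two derivatives of $\omega$ are bounded independently of $T$, and $|d\dot\omega|\le C\|\xi\|_{C^1}$. The volume of $\mathcal M_T^\tau$ is at most $CT^N$. Hence
$$|\Theta_T''|\le CT^{N+1}\|\xi\|_{C^1}\|\xi\|_{C^2}. \tag{A.6}$$

*Step 3: the first derivative.* Variation of constants gives
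$$\Theta_T'(0)=\int g\,\xi\,u_T\,dx+\int_0^T\!\!\int w_t\,\nabla\xi\cdot\nabla u_{T-t}\,dx\,dt .$$
With $k=\lceil t\rceil$, Lemma 1(i) and (A.3) imply
$$\int w_t|\nabla u_{T-t}|\le C\int w_k|\nabla u_{T-k}|\le C\sum_{\mathbf a\text{ free},\,|\mathbf a|=k}e^{-\Lambda^+(\mathbf a)}\le Ce^{-ct}.$$
For fixed $t$, integration by parts shows that the inner integral tends to $\int_Sw_t\,\partial_\nu\xi\,dA$ as $T\to\infty$. By dominated convergence, $\Theta_T'(0)\to L_f\xi$.

*Step 4: conclusion.* The function $\Xi=\Theta_{T+1}-\Theta_T$ satisfies $|\Xi|\le Ce^{-cT}$ by (A.2), and $|\Xi''|\le CT^{N+1}$ by (A.6). Use
$$|\Xi'(0)|\le2z^{-1}\sup|\Xi|+z\sup|\Xi''|$$
with $z=e^{-cT/2}$, and sum over $T$. This gives $|\Theta_T'(0)-L_f\xi|\le Ce^{-c'T}$. The left side of (3.2) is therefore at most
$$Ce^{-c'T}+CT^{N+1}\|\xi\|_{C^1}\|\xi\|_{C^2}.$$
Take the least $T\ge1$ with $e^{-c'T}\le\|\xi\|_{C^1}^2$. ∎

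### A.3 The size of the boundary and of $G$

Near a junction the surface $S$ may fold many times, so we cannot assume that its area in a ball of radius $h$ is $O(h^{d-1})$. The next lemma is a substitute. Its proof adapts Yomdin's subdivision method [24], in the form for curves due to Burguet [6].

**Lemma 3.** *There is a Borel function $0<\varpi\le C$ on $S$ such that, for all $x$, all $h\le1$ and all words $\mathbf a$,*
$$\int_{S\cap B(x,h)}\varpi\,dA\le Ch^{d-1},\qquad \int_{S\cap E_{\mathbf a}}\frac{dA}{\varpi}\le Ce^{-\Lambda^-(\mathbf a)}.$$

*Proof.* For $y\in S$, let $T\ge0$ be the first integer time at which its trajectory is in the ball of a pass $s$. Choose the first word $\mathbf b$ of length $T$, in some fixed order, with $y\in V_{\mathbf b}$. This partitions $S$ into Borel sets $S_{\mathbf b,s}$. These words contain only junctions and stars, so $\Lambda^+(\mathbf b)-\lambda(\mathbf b)\ge2c_1T-C$ for some $c_1>0$. On $S_{\mathbf b,s}$ put
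$$\Psi=\zeta_s\circ\Phi_T,\qquad \varpi=e^{-\lambda(\mathbf b)-c_1T}|\nabla\Psi|.$$
Lemma 1(i) gives $\varpi\le C$.

The area Jacobian of $\Phi_T$ on $S_{\mathbf b,s}$ is $\det D\Phi_T\cdot(|\nabla\zeta_s|\circ\Phi_T)/|\nabla\Psi|$. By (A.4),
$$\int_{S_{\mathbf b,s}\cap E_{\mathbf a}}\frac{dA}{|\nabla\Psi|}\le Ce^{\Lambda^-(\mathbf b)-\Lambda^+(\mathbf b)}A(S\cap E_{\mathbf{ab}})\le Ce^{-\Lambda^+(\mathbf b)-\Lambda^-(\mathbf a)}.$$
Multiplying by $e^{\lambda(\mathbf b)+c_1T}$ and summing proves the second inequality.

For the first, we claim that for every $\epsilon>0$ and every unit-speed segment $y_0:[0,2]\to\mathbb R^d$,
$$\sum_{z:\ y_0(z)\in S_{\mathbf b,s}}|(\Psi\circ y_0)'(z)|\le C_\epsilon e^{\epsilon T+\lambda(\mathbf b)}. \tag{A.7}$$
Since $|\nabla\Psi|=\sum_i|\partial_i\Psi||\nu_i|$, the area formula for the coordinate projections then gives
$$\int_{S_{\mathbf b,s}\cap B(x,h)}|\nabla\Psi|\,dA\le C_\epsilon h^{d-1}e^{\epsilon T+\lambda(\mathbf b)}.$$
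Taking $\epsilon<c_1$ and summing finishes the proof, once (A.7) is established.

To prove (A.7), split $[0,T]$ into $m=\lceil T/\tau\rceil$ blocks of integer length at most $\tau$. Denote the corresponding flow maps by $F_i$ and the subwords by $\mathbf b_i$. Along trajectories from $V_{\mathbf b}$,
$$\|DF_i\|\le P_i:=Ce^{\lambda(\mathbf b_i)},$$
where $P_i\ge1$ and $C$ does not depend on $\tau$. Choose $\delta=\delta(\tau)\le1$ with $\delta\sup\|D^2F_i\|\le1$, and set $y_i=F_i\circ y_{i-1}$.

By Lemma 1(ii), the parameters in (A.7) split into $C_\delta$ classes, on each of which every $y_i$ has image of diameter at most $\delta$. Split them further according to the integers $0\le k_i\le C\tau$ defined by
$$2^{-k_i-1}P_i<|y_i'(z)|/|y_{i-1}'(z)|\le2^{-k_i}P_i .$$
There are at most $C_\delta(C\tau)^m$ classes. Fix one, $Z$.

Call an interval $I$ *straight* at stage $i$ if $|I|\sup_I|y_i''|\le\frac12\inf_I|y_i'|$. This property passes to subintervals. It implies
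$$\sup_I|y_i'|\le\tfrac32\inf_I|y_i'|,\qquad |y_i(z)-y_i(z')|\ge\tfrac12|z-z'|\inf_I|y_i'|\quad(z,z'\in I).$$
Call $I$ *good* if, in addition, it meets $Z$ and $|I|\sup_I|y_i'|\le\delta$. At stage $0$, at most $C_\delta$ good intervals cover $Z$.

Let $I$ be good at stage $i-1$, and put $v=\sup_I|y_{i-1}'|$. On $y_{i-1}(I)$ we have $\|DF_i\|\le2P_i$, so the chain rule gives $|I|\sup_I|y_i''|\le2P_iv$. On $Z\cap I$ we have $|y_i'|\ge2^{-k_i}P_iv/3$. Consequently, if $I$ is cut into $18\cdot2^{k_i}$ equal parts, those meeting $Z$ are straight at stage $i$.

In each such part, the convex hull $I'$ of the points of $Z$ satisfies $|I'|\sup_{I'}|y_i'|\le3\delta$, because $y_i(Z)$ has diameter at most $\delta$. Cutting $I'$ in three, we cover $Z\cap I$ by at most $54\cdot2^{k_i}$ intervals that are good at stage $i$.

At stage $m$ there are at most $C_\delta54^m\prod_i2^{k_i}$ good intervals. On each of them, $|y_m'|\le v_m:=\frac32\prod_i2^{-k_i}P_i$. The function $\upsilon=\zeta_s\circ y_m=\Psi\circ y_0$ thus satisfies $\sup_I|\upsilon'|+\int_I|\upsilon''|\le Cv_m$. By Rolle's theorem, the same quantity bounds the sum of $|\upsilon'|$ over the zeros of $\upsilon$ in $I$.

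The factors $2^{k_i}$ cancel, so the sum in (A.7) is at most $C_\delta(C\tau)^me^{\lambda(\mathbf b)}$. Choose $\tau$ with $(C\tau)^{1/\tau}\le e^\epsilon$. ∎

**Lemma 4.** *Let $p>1$. If $\rho>1-1/p$, then $\int_SG^p\varpi^{-1}dA\le C$. If $\rho_q>1-1/p$ is assumed only at the junctions in $\mathcal Z$, the same bound holds after removing balls of any fixed radius around the passes.*

*Proof.* By (A.5), Lemma 3 and Minkowski's inequality, the norm of $G$ in $L^p(\varpi^{-1}dA)$ is at most
$$C\sum_{\mathbf a}\exp\{(1-1/p)\Lambda^-(\mathbf a)-\Lambda^+(\mathbf a)\}.$$
The sum is over words for which $E_{\mathbf a}$ meets the domain of integration. Their letters lie in $\mathcal Z\cup\{*\}$. In the second case they contain boundedly many pass letters, since a trajectory in $S$ that enters the ball of a pass converges to it at a uniform exponential rate. In both cases each term is at most $Ce^{-c|\mathbf a|}$, and there are polynomially many words of each length. ∎

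For an integrable function $b$ on $S$, define
$$\varphi_{b,h}(x)=\int_Sb(y)\,\nu(y)\cdot(\nabla K_h)(y-x)\,dA(y),$$
so that $\int\varphi_{b,h}\,\xi=\int_Sb\,\partial_\nu(K_h*\xi)\,dA$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\varphi_{b,h}(x)^2\le Ch^{-2}\int_S|\nabla K_h(y-x)|\,b(y)^2\varpi(y)^{-1}dA(y).$$
Integrating in $x$, we obtain for $h\le1$
$$\|\varphi_{b,h}\|_{L^2}^2\le Ch^{-3}\int_Sb^2\varpi^{-1}dA. \tag{A.8}$$

### A.4 Proof of Theorem 2

We use the standard uniform bound obtained from Talagrand's inequality; see [16]. If $h\le1$ and $nh^d\ge\log n$, then with probability at least $1-1/n$,
$$\|\hat f_h-K_h*f\|_{C^j}\le C\epsilon_nh^{-j},\qquad \epsilon_n=\{\log n/(nh^d)\}^{1/2}, \tag{A.9}$$
for all $j$ up to a fixed order. The constant depends on the sampled density $f$ only through an upper bound for it.

Fix also a smooth, odd, compactly supported function $J$ with $J(z)=z$ on $[-2,2]$. A *patch* is a small cylinder in $W^\circ$ in which, after a rotation, $S(f_0)$ is a smooth graph $x_d=\varsigma(x')$ with $|\nabla\varsigma|\le1$, and the cluster lies above the graph.

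*Part (a).* Take a patch around a pass in $\mathcal Z$, and a fixed smooth cutoff $\eta\ge0$ that is positive at the pass. Put $\xi_h(x)=\eta(x')J\{(x_d-\varsigma(x'))/h\}$. Uniformly on the graph,
$$h\,\partial_\nu(K_h*\xi_h)\to\eta\sqrt{1+|\nabla\varsigma|^2}.$$
Hence $\int\varphi_h\xi_h=L_{f_0}(K_h*\xi_h)\ge c/h$, while $\int\xi_h^2/f_0\le Ch$. It follows that $\int\varphi_h^2f_0\ge ch^{-3}$. Since
$$\mathbb E\varphi_h(X_1)=L_{f_0}f_0+B_Kh^\ell+o(h^\ell)$$
is bounded, $\sigma_h^2\ge ch^{-3}$.

Let $\xi=\hat f_h-f_0$. On the event (A.9), $\|\xi\|_{C^j}\le C(h^\ell+\epsilon_nh^{-j})$. This tends to zero for $j\le3$, because $d+6\le2d+4$. The bandwidth condition also gives
$$(h^\ell+\epsilon_nh^{-1})(h^\ell+\epsilon_nh^{-2})\le Ch^{1/4}\{h^\ell+(nh^3)^{-1/2}\}.$$
Theorem 1 with $\delta<1/(4\ell)$ yields, on this event,
$$\hat\theta_h-\theta(f_0)=B_Kh^\ell+\frac1n\sum_{i=1}^n\{\varphi_h(X_i)-\mathbb E\varphi_h(X_1)\}+o\big(h^\ell+(nh^3)^{-1/2}\big). \tag{A.10}$$
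The complementary event is negligible in (3.3), by the boundedness of $\hat\theta_h$ and the Cauchy–Schwarz inequality for the sum.

We have $\sup|\varphi_h|\le Ch^{-d-1}=o(\sqrt n\,\sigma_h)$, so Lindeberg's theorem applies. The standardized sum has second moment one, so it converges to $N(0,1)$ in the Wasserstein distance of order one. The functions $z\mapsto|\mu+z|$ are 1-Lipschitz for all $\mu$, and (3.3) follows.

*Part (b).* Let $b$ be continuous with compact support in $S$. At $x=y+hz\nu(y)$ we have $h^2\varphi_{b,h}(x)\to-b(y)\bar K'(z)$, uniformly for $y$ near that support and bounded $z$. Integration in normal coordinates gives
$$h^3\int\varphi_{b,h}^2f_0\to\int\bar K'^2\int_Sb^2f_0\,dA .$$
Such $b$ are dense in $L^2(\varpi^{-1}dA)$, so (A.8) extends the limit to that space. By Lemma 4 the space contains $G$. Finally, $\varphi_h-\varphi_{G,h}=K_h*(g1_{\mathcal C(f_0)})$ is bounded.

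*Part (c).* By (A.10), it suffices to show that $\hat\sigma_h/\sigma_h\to1$ in probability. Suppose that $f_0+\xi$ and $f_0+\xi+v$ are in $\mathcal N$. Applying Theorem 1 to the three pairs formed from these functions and $f_0$ gives
$$|(L_{f_0+\xi}-L_{f_0})v|\le C_\delta(\|\xi\|_{C^1}+\|v\|_{C^1})^{1-\delta}(\|\xi\|_{C^2}+\|v\|_{C^2}). \tag{A.11}$$
In the present case $\|\xi\|_{C^j}\le C\epsilon_nh^{-j}$ for $1\le j\le3$. If $\|v\|_{C^j}\le Ch^{-j}$ for $j\le3$, apply (A.11) to $\epsilon_nv$ to get
$$|(L_{\hat f_h}-L_{f_0})v|\le Cn^\delta\epsilon_nh^{-3}.$$

One admissible choice is $v=h^dK_h(\cdot-x)$. Another is $v=n^{-1}\sum_i\pm K_h(\cdot-X_i)$, with arbitrary signs. Indeed, by (A.9) for a nonnegative kernel, every ball of radius $h$ contains at most $Cnh^d$ observations with probability tending to one. These two choices bound the maximum and the average of $|\hat\varphi_h-\varphi_h|(X_i)$. Therefore
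$$\frac1n\sum_i(\hat\varphi_h-\varphi_h)^2(X_i)\le\frac{Cn^{2\delta}\log n}{nh^{2d+6}}=o(h^{-3})$$
for small $\delta$, since $nh^{2d+3}\ge n^{1/(2d+4)}$ eventually.

The sample variance of the $\varphi_h(X_i)$, divided by $\sigma_h^2$, tends to one in probability. This follows from Chebyshev's inequality and $\sup|\varphi_h|=o(\sqrt n\,\sigma_h)$. This proves (c). ∎

*Verification of Remark 3.* Apply (A.11) with $\xi=\hat f_{h_0}-f_0$ and $v=n^{-1/14}(\hat f_h-f_0)/\log n$. By (A.9), both tend to zero in $C^3$. Their $C^1$ and $C^2$ norms are at most $n^{-1/4+o(1)}$ and $n^{-1/8+o(1)}$. Together with (3.2), this shows that the error before truncation is
$$L_{f_0}(\hat f_h-f_0)+O(n^{-17/56+o(1)}).$$
The remainder is $o(n^{-2/7})$, and the argument of part (a) applies. Truncation has a negligible effect, since $0<\theta(f_0)<\sup g$ and the linear term has second moment $O(n^{-4/7})$.

### A.5 Proof of Theorem 3

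Eigenvalues now refer to $f_0$. The assumption on $\beta$ gives $(\beta-1)(2\beta-d)>3$, which is equivalent to
$$\frac{2\beta-3}{2\beta+d}>\gamma_1. \tag{A.12}$$
At a pass, let $\Sigma(\alpha)$, $0\le\alpha\le d-1$, be the piecewise linear function with $\Sigma(j)=\mu_1+\dots+\mu_j$ at the integers.

**The flow near a pass.** Let $\mathbb D$ be a small disc in the local stable manifold, written as a graph over a ball in the stable eigenspace centred at the pass. Then $F\mathbb D\subset\mathbb D$. In these coordinates the derivative of $F$ is as close as we wish to $\operatorname{diag}(e^{-\mu_i})$.

At the pass, the ratio of the area Jacobian of $F$ to its volume Jacobian tends to $e^{-\lambda}$ as $\varepsilon_0\to0$. Given $\delta>0$, for small $\mathbb D$ and $\varepsilon_0$ we therefore have
$$e^{-(\lambda+\delta)k}\int_{\Phi_{-k}E}b\,dA\le\int_E\mathcal P^kb\,dA\le e^{-(\lambda-\delta)k}\int_{\Phi_{-k}E}b\,dA \tag{A.13}$$
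for all $b\ge0$ supported in $\mathbb D$ and all Borel $E\subset S$. We also claim that
$$A\{y\in\mathbb D:\Phi_ky\in B(x,h)\}\le Ch^\alpha e^{(\Sigma(\alpha)+\delta)k},\qquad0\le\alpha\le d-1. \tag{A.14}$$

This is trivial for $\alpha=0$, and is a change of variables for $\alpha=d-1$. Suppose that $\alpha=j$ is an integer with $\mu_j<\mu_{j+1}$, and write $y=(y',y'')$ with $y'\in\mathbb R^j$. The cone $|v''|\le|v'|$ is invariant, both for tangent vectors and for differences of points. For fixed $y''$, the map $y'\mapsto(\Phi_ky)'$ is therefore injective. The tangent planes of the images of this slice remain graphs of slope at most one, so each step multiplies the Jacobian of this map by at least $e^{-\Sigma(j)-\delta}$. Fubini's theorem gives (A.14). Between consecutive values of $\alpha$ already treated, $\Sigma$ is linear, so geometric means give the remaining cases.

**Upper bounds.** Let $0\le\alpha\le d-1$ and $\gamma=(\beta-1)/(2\beta+d-\alpha)$. We show that $\mathcal R_n(\varepsilon)\le Cn^{-\gamma}$ for small $\varepsilon$, provided that
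$$\rho_q>\gamma\ \text{ at the junctions in }\mathcal Z,\qquad \lambda>\gamma\Sigma(\alpha)\ \text{ at the passes in }\mathcal Z. \tag{A.15}$$

For $\alpha=d-1$ this is the hypothesis of (a). For (c), choose $\alpha$ so that $\gamma$ is slightly below $\gamma^*$. At $t=1/\mu_{\lfloor\alpha\rfloor+1}$, the ratio in (3.4) equals
$$\frac{\beta-1+\lambda t}{2\beta+d-\alpha+\Sigma(\alpha)t}.$$
It exceeds $\gamma$, so $\lambda>\gamma\Sigma(\alpha)$. Thus (A.15) holds in this case too.

We first approximate the derivative by a linear statistic, as in the theory of linear functionals [13]. For $\varphi\in L^2$ supported within distance one of $W$, set
$$\mathcal K_n(f,\varphi)=\sup_{\|\xi\|_{C^\beta}\le1}\Big|L_f\xi-\int\varphi\,\xi\Big|+n^{-1/2}\|\varphi\|_{L^2}.$$
We claim that, uniformly on $\mathcal N$,
$$\inf_\varphi\mathcal K_n(f,\varphi)\le Cn^{-\gamma}. \tag{A.16}$$

Take a kernel of order at least $\beta$, and put $\kappa=\gamma/(1-\gamma)$. Say that a function $b\ge0$ on $S$ has *type* $(m,\bar m)$ if
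$$\int_Sb\,dA\le Cm,\qquad \|\varphi_{b,h}\|_{L^2}^2\le Cm\bar m\,h^{\alpha-d-2}\quad\text{for all }h\le1.$$
For such $b$, define $h$ by $h^{\beta+1+d-\alpha}=\bar m\,n^{\gamma-1}$. Approximate $\int_Sb\,\partial_\nu\xi\,dA$ by $\int\varphi_{b,h}\xi$ if $h\le1$, and by zero otherwise. In both cases the error is at most $Cmh^{\beta-1}\|\xi\|_{C^\beta}$. The contribution of $b$ to $\mathcal K_n$ is thus at most
$$Cn^{-\gamma}(z+\sqrt z),\qquad z=m\bar m^\kappa .$$
The volume term of $L_f$ is represented exactly by $g1_{\mathcal C(f)}$. So it suffices to split $G$ into pieces for which $\sum(z+\sqrt z)\le C$.

Choose $p>1+\kappa$ with $\rho_q>1-1/p$ at all junctions in $\mathcal Z$. For a function $b\ge0$, write $b_0=b1\{b\le1\}$ and $b_j=b1\{2^{j-1}<b\le2^j\}$ for $j\ge1$.

First let $b$ be the restriction of $G$ to the complement of the discs $\mathbb D$. By Lemma 4 and (A.8), $b_j$ has type $(2^{j(1-p)},2^j)$. Then $z=2^{j(1+\kappa-p)}$ decreases geometrically. In case (a), Lemma 4 allows the same argument on all of $S$, which gives the bandwidths of Remark 2.

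Next consider a disc $\mathbb D$. Let $b$ equal $G$ on $\mathbb D\setminus F\mathbb D$, $\bar w$ on $F\mathbb D$, and zero elsewhere. The identity $G=\bar w+\mathcal PG$ gives $G1_{\mathbb D}=\sum_{k\ge0}\mathcal P^kb$, except possibly at the pass itself. By Lemma 4, $\int b^pdA\le C$.

By (A.13) and (A.14), the measure $\mathcal P^kb_j\,dA$ has mass at most $Cm$, and gives mass at most $C\bar mh^\alpha$ to each ball of radius $h$, where
$$m=2^{j(1-p)}e^{-(\lambda-\delta)k},\qquad \bar m=2^je^{(\Sigma(\alpha)-\lambda+2\delta)k}.$$
The function $\varphi_{\mathcal P^kb_j,h}$ therefore has $L^1$ norm at most $Cm/h$ and supremum at most $C\bar mh^{\alpha-d-1}$. So $\mathcal P^kb_j$ has type $(m,\bar m)$, with
$$z=2^{j(1+\kappa-p)}\exp\big\{k(1+\kappa)\big[\gamma(\Sigma(\alpha)+\delta)-\lambda+\delta\big]\big\}.$$
By (A.15), this decreases geometrically in $j$ and $k$ for small $\delta$. This proves (A.16).

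We now make a one-step correction with sample splitting, as in [5]. From half of the sample, compute a kernel estimate $\tilde f$ with bandwidth $h_0=(\log n/n)^{1/(2\beta+d)}$. By (A.9), outside an event of probability $O(1/n)$,
$$\|\tilde f-f\|_{C^j}\le Ch_0^{\beta-j},\qquad0\le j\le\beta,$$
uniformly over $\mathcal F_\varepsilon$. Choosing $R_0$ large, then $\varepsilon_0$ small and $\varepsilon\le\varepsilon_0/2$, we get $\tilde f\in\mathcal N$ for large $n$.

Let $\tilde\varphi$ be the first member of a fixed countable $L^2$-dense family that minimizes $\mathcal K_n(\tilde f,\cdot)$ to within $1/n$. With $\mathbb P_n'$ the average over the second half of the sample, define
$$\hat\theta=\theta(\tilde f)+\mathbb P_n'\tilde\varphi-\int\tilde\varphi\tilde f .$$
Truncate it to $[0,\sup g]$, and set it to zero if $\tilde f\notin\mathcal N$. With $\xi=f-\tilde f$, the error before truncation is
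$$\big\{\theta(\tilde f)+L_{\tilde f}\xi-\theta(f)\big\}+\Big\{\int\tilde\varphi\,\xi-L_{\tilde f}\xi\Big\}+\Big\{\mathbb P_n'\tilde\varphi-\int\tilde\varphi f\Big\}.$$
The first term is $o(n^{-\gamma_1})$ by Theorem 1 and (A.12). Given the first half of the sample, the other two have mean absolute value at most $C\mathcal K_n(\tilde f,\tilde\varphi)\le Cn^{-\gamma}$. This proves the upper bounds.

**Lower bounds.** Let $E\subset S(f_0)$ lie in a fixed compact part of a patch. Suppose that $E$ is covered by $N_E\ge1$ balls of radius $h$, and that $nN_Eh^{2\beta+d}\le C$. We claim that
$$\mathcal R_n(\varepsilon)\ge ch^{\beta-1}\int_EG\,dA-o(n^{-\gamma_1}). \tag{A.17}$$

Choose $0\le\eta\le1$ equal to one on the projection of $E$, supported within $2h$ of it, and with $\|\eta\|_{C^j}\le Ch^{-j}$. Put
$$\xi(x)=c\,h^\beta\eta(x')\,J\{(x_d-\varsigma(x'))/h\}.$$
For small $c$ we have $\|\xi\|_{C^j}\le h^{\beta-j}$ for $j\le\beta$. Also $\int\xi=0$ and $\int\xi^2/f_0\le C/n$. Thus $f_0+\xi\in\mathcal F_\varepsilon$ for large $n$, and the two sample laws have bounded $\chi^2$ divergence. Le Cam's two-point bound [22, Ch. 2] gives
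$$\mathcal R_n(\varepsilon)\ge c\,|\theta(f_0+\xi)-\theta(f_0)|.$$

We have $\partial_\nu\xi\ge0$ on $S$ and $\partial_\nu\xi\ge ch^{\beta-1}$ on $E$. The volume term in (3.1) is $O(n^{-1/2})$. Since $h\le Cn^{-1/(2\beta+d)}$, the remainder in (3.2) is $o(n^{-\gamma_1})$ by (A.12). This proves (A.17). We apply it to three kinds of set.

*A fixed disc.* Take $E=\mathbb D$, $N_E\asymp h^{1-d}$ and $h=n^{-1/(2\beta+1)}$. This gives $\mathcal R_n(\varepsilon)\ge cn^{-\gamma_1}$ in all cases, and completes (a).

*A contracted disc.* Suppose that $\gamma(s)<\gamma_1$, and let $t>0$ attain the minimum in (3.4). Put $a=1/t$, $k=\lceil t\log(1/h)\rceil$ and $E=\Phi_k\mathbb D$.

We cover $E$ by the argument of Douady and Oesterlé [14]. Fix a large integer $\tau$, and take $\mathbb D$ so small that the derivative of $\Phi_\tau$ on it is within $e^{-a\tau}$ of $\operatorname{diag}(e^{-\mu_i\tau})$. The image of a subset of diameter $r$ lies in a box with sides $2r(e^{-\mu_i\tau}+e^{-a\tau})$. It can be covered by $C_d\exp\{\tau\sum_i(a-\mu_i)_+\}$ sets of diameter $re^{-a\tau}$. Iterating, with $\tau$ large in terms of $\delta$, gives
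$$N_E\le Ch^{-\delta-\sum_i(1-\mu_it)_+}.$$

We may therefore define $h$ by $nh^{2\beta+1+\sum_i\min(1,\mu_it)-\delta}=1$. Since $G\ge\mathcal P^k\bar w$, (A.13) gives $\int_EG\,dA\ge ch^{(\lambda+\delta)t}$. The main term of (A.17) is then at least $cn^{-\gamma'}$, where
$$\gamma'=\frac{\beta-1+(\lambda+\delta)t}{2\beta+1+\sum_i\min(1,\mu_it)-\delta}\longrightarrow\gamma(s)\quad\text{as }\delta\to0 .$$
This completes (c). It also proves (b) when some pass has $\rho_s<\gamma_1$, since small $t$ in (3.4) then gives $\gamma(s)<\gamma_1$.

*A set downstream of a junction.* Finally, suppose that a junction $q\in\mathcal Z$ has $\rho_q<\gamma_1$. Write $\Lambda^\pm=\Lambda^\pm(q)$ and $j=\dim W^s(q)\ge1$. Take a patch at a point of $W^u(q)\cap S$. By transversality, near this point $S$ is foliated by $j$-dimensional discs transverse to $W^u(q)$.

By the inclination lemma, the backward images of each leaf contain discs converging in $C^1$ to a small local stable disc of $q$. Each of these discs is eventually mapped by $F$ into the preceding one. If the stable disc is small enough, all but boundedly many of these steps have $j$-dimensional Jacobian at least $e^{-\Lambda^--\delta}$. By countable additivity, the bound on the exceptional steps is uniform over a set of leaves of positive measure.

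Fubini's theorem now gives, for all large $T$, a set $E_T\subset S$ in a fixed compact part of the patch with
$$A(E_T)\ge cv,\qquad v=e^{-(\Lambda^-+\delta)T},$$
whose backward trajectories stay near $q$ from a fixed time until time $T$. As $\bar w\ge c$ near $q$, Lemma 1(i) gives
$$\mathcal P^T\bar w\ge ce^{(\Lambda^--\Lambda^+)T}\quad\text{on }E_T .$$

Take $T=\lfloor c_2\log n\rfloor$ and $h=(nv)^{-1/(2\beta+1)}$. The function $\mathcal P^T\bar w$ has Lipschitz constant at most $Ce^{CT}$. For small $c_2$, its lower bound therefore persists, with a smaller constant, within distance $h$ of $E_T$. Moreover $vh^{1-d}\to\infty$.

Choose $N_E\asymp vh^{1-d}$ points of $E_T$ that are $2h$-separated, and let $E$ be the part of $S$ within distance $h$ of them. Then $A(E)\ge cv$ and $nN_Eh^{2\beta+d}\le C$. By (A.17),
$$\mathcal R_n(\varepsilon)\ge cn^{-\gamma_1}\exp\{(\gamma_1\Lambda^--\Lambda^+-\delta)T\}-o(n^{-\gamma_1}).$$
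For small $\delta$ the exponential grows as a positive power of $n$. This completes (b). ∎
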